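\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\go}{\mathit{go}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\walk}{\mathit{walk}}
\newcommand{\exit}{\mathit{exit}}
\newcommand{\move}{\mathit{move}}
\newcommand{\code}{\mathit{code}}
\newcommand{\act}[1]{\mathsf{#1}}

\title{Optimal Strategies in Maximizing Solvency Games\\
with Two Accounts Need Not Be Hyperarithmetical}
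\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a maximizing solvency game, a gambler repeatedly chooses one of finitely
many lotteries and tries to go bankrupt. Bro\v{z}ek proved that optimal
strategies always exist in these games. We give the gambler a second account,
and count him as bankrupt when either account is exhausted. We construct one
such game, with rational probabilities and a closed formula for the values,
in which the set of positions admitting an optimal strategy is
$\Sigma^1_1$-complete. In some position optimal strategies exist, but none of
them is hyperarithmetical. The second account is necessary: in every
One-Counter stochastic termination game with rational probabilities, even with
control states and an opponent, the states admitting an optimal strategy form
an arithmetical set, and one arithmetical strategy is optimal in all of them.
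\end{abstract}

\section{Introduction}

A gambler, Player Max, keeps an integer balance in each of $d$ accounts.
In every round he chooses one of finitely many \emph{actions}. An action is a
distribution on finitely many vectors in $\Z^d$, and a vector drawn from it is
added to the balances. The same actions are available at all times. Max is
\emph{ruined} once some balance is $0$ or less, and he wants to maximize the
probability of this event. For $d=1$ this is the maximizing variant of the
solvency games of~\cite{BKSV08}. The \emph{value}, $\Val(z)$, of a position
$z\in\Z^d$ is the supremum of the probabilities he can achieve, and a strategy
attaining it is \emph{optimal}.

In an infinite reachability game the supremum need not be attained.
Bro\v{z}ek~\cite[Theorem~1]{Bro11} proved that it is attained whenever the set
$V$ of the values of all states satisfies
\begin{equation}
\label{eq:star}\tag{$*$}
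\text{$V\cap[\eps,1]$ is finite for every $\eps>0$.}
\end{equation}
He deduced that Max has optimal strategies in One-Counter games in which the
value of each control state tends to $0$ or $1$ as the counter
grows~\cite[Corollary~2]{Bro11}. These include one-player games with a strongly
connected control graph, and hence solvency games with one account.

We ask how far this conclusion extends. Solvency games with two accounts are a
very small step further. They have one player, no control states, and no tests
on the balances. If the gains are split into unit steps, they become
two-counter games with a strongly connected control graph. An easy example
(Example~\ref{ex:wait}) shows that optimal strategies may then fail to exist.
One might still hope for a criterion telling when they exist, or for a
description of them when they do. Our main result rules out both, in a strong
sense: finding optimal strategies in these games can be exactly as hard as
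finding infinite paths in computable, infinitely branching trees.

\begin{theorem}
\label{thm:two}
Let $(\T_e)_{e\in\N}$ be a uniformly computable sequence of subtrees of $\N^*$.
There are a maximizing solvency game $\G$ with two accounts and rational
probabilities, an integer $M\geq2$, and a computable sequence of positions
$(s_e)_{e\in\N}$, with the following properties.
\begin{enumerate}
\item For all $x,y\geq1$,
\[
\Val(x,y)=1-(1-\rho(x))(1-\rho(y)),
\qquad\text{where}\quad
\rho(x)\coloneqq
\begin{cases}
4^{-x}&\text{if $M$ divides $x$,}\\
4^{-x}/2&\text{otherwise.}
\end{cases}
\]
\item For every $\eps>0$, the set $V$ has finitely many accumulation points in
$[\eps,1]$.
\item Every strategy optimal in $s_e$ computes an infinite path through $\T_e$,
and every infinite path through $\T_e$ computes a pure strategy optimal in
$s_e$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:two}
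There is a single game, with properties 1 and 2 above, in which
\begin{enumerate}
\item[(a)] the set of positions admitting an optimal strategy is
$\Sigma^1_1$-complete;
\item[(b)] some position admits an optimal strategy, but no hyperarithmetical
one;
\item[(c)] for every hyperarithmetical set $H$ there is a position in which
optimal strategies exist, and all of them compute $H$.
\end{enumerate}
\end{corollary}

These statements allow randomized, history-dependent strategies. In the
position from (b), for instance, no algorithm plays optimally, even with an
oracle for all true sentences of first-order arithmetic. The bound in (a)
cannot be raised, because the existence of an optimal strategy is a
$\Sigma^1_1$ property for any number of accounts.

In other respects the game is simple. Its values are explicit rational numbers,
and it is decidable whether an action preserves the value in a given position.
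The values tend to $0$ as both balances grow, which is the analogue of the
hypothesis of~\cite[Corollary~2]{Bro11}. By property~2, condition
(\ref{eq:star}) holds with $V$ replaced by its set of accumulation points.

One-Counter games can also lack optimal strategies~\cite[Example~2]{Bro11}.
Our second theorem shows that they cannot behave as in
Corollary~\ref{cor:two}. Thus two is the least possible number of counters,
even if control states and Player Min are allowed.

\begin{theorem}
\label{thm:one}
Let $\G$ be a One-Counter stochastic game with rational probabilities and the
termination objective. The set $O$ of states in which Max has an optimal
strategy is arithmetical, and Max has a pure arithmetical strategy which is
optimal in every state of $O$.
\end{theorem}

\paragraph{Related work and open questions.}
For \emph{minimizing} solvency games with one account, Guilmant et
al.~\cite{GLMOW26} recently showed that the optimal strategy may be unique and
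aperiodic, and that a unique optimal strategy is always computable.
Termination values of One-Counter games can be approximated~\cite{BBEK11},
while comparing them with a threshold is Positivity-hard already for one
player~\cite{PB23}. For multi-counter Markov chains, it is decidable whether
some counter reaches zero almost surely~\cite{BKKNK14}.

The closest lower bounds we know of are the undecidability of almost-sure
termination in recursive Markov decision processes~\cite{EY15}, and of
almost-sure reachability in decision processes on two-dimensional vector
addition systems with states~\cite{ACMSS16}. The latter proof uses control
states, and transitions that are disabled when a counter is zero. Neither is
available here. We do borrow its device of letting chance verify the claims of
the player.

It is classical that unbounded choice and recurrence conditions lead to the
analytical hierarchy~\cite{AP86,Har86}; see~\cite{MS24} for probabilistic
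programs. For arbitrary computable game graphs, a result like
Corollary~\ref{cor:two}(a) would therefore be no surprise. Our contribution is
to obtain it from finitely many translation-invariant lotteries. Keeping the
control state of a program in a residue class is also an old idea,
cf.~\cite{Con72}. The proof of Theorem~\ref{thm:one} combines the restarting
argument of~\cite[Lemma~1]{Bro11} with a repeated removal of states similar to
the transfinite one in~\cite{KMSW17}. The new point there is that, with one
counter, finitely many suitably chosen rounds suffice.

We have not tried to minimize the number of actions or the size of the gains in
Corollary~\ref{cor:two}. We also leave open whether the arithmetical level in
Theorem~\ref{thm:one} can be bounded independently of the number of control
states.

\paragraph{Outline of the paper.}
Section~\ref{sec:defs} fixes notation and lists the known results we use.
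Section~\ref{sec:mach} turns trees into counter machines.
Section~\ref{sec:two} turns these machines into solvency games, and proves
Theorem~\ref{thm:two} and Corollary~\ref{cor:two}.
Section~\ref{sec:one} proves Theorem~\ref{thm:one}.

\section{Preliminaries}
\label{sec:defs}

A \emph{reachability game} is played on a countable directed graph in which
every state has a successor. Each state belongs to Max, belongs to Min, or is
stochastic. A stochastic state carries a distribution on its successors.
A \emph{strategy} assigns a distribution on successors to each \emph{history}
(finite path) ending in a state of the player. It is \emph{pure} if it never
randomizes. Max wins the set $W$ of runs visiting a set $T$ of absorbing
target states. We put
$\Val(s)\coloneqq\sup_\sigma\inf_\pi\Prb_s^{\sigma,\pi}[W]$, where $\sigma$ and
$\pi$ range over the strategies of Max and Min. A strategy $\sigma$ is
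\emph{optimal} in $s$ if it attains the supremum.

\begin{definition}
A \emph{maximizing solvency game with $d$ accounts} is given by a finite
non-empty family of \emph{actions}, each a finitely supported distribution on
$\Z^d$. A \emph{position} $z\in\Z^d$ is \emph{ruined} if some coordinate of $z$
is at most $0$. The ruined positions form the target. Every other position $z$
belongs to Max, and has a stochastic successor $(z,a)$ for each action $a$.
From $(z,a)$ the play moves to $z+u$ with probability $a(u)$. The positions
$z+u$ with $a(u)>0$ are the \emph{outcomes} of $a$ in $z$.
\end{definition}

A \emph{tree} is a non-empty prefix-closed subset of $\N^*$. A set is
\emph{arithmetical} if it is first-order definable in $(\N,+,\cdot)$. It is
$\Sigma^1_1$ if it has such a definition preceded by an existential set
quantifier, and \emph{hyperarithmetical} if both it and its complement are
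$\Sigma^1_1$. Completeness refers to many-one reductions, and ``computes'' to
Turing reductions. We write $v_p(z)$ for the exponent of a prime $p$ in an
integer $z\geq1$.

\subsection{Technical Assumptions}

All our games are finitely branching, and all transitions out of stochastic
states have positive rational probabilities. Strategies may use arbitrary real
probabilities. As an oracle, a strategy $\sigma$ is the set of triples
$(h,s,q)$ such that $q$ is rational and $q<\sigma(h)(s)$. Little depends on
this choice: our lower bounds only need to enumerate the pairs $(h,s)$ with
$\sigma(h)(s)>0$.

\subsection{Known Results}

\begin{fact}[see, e.g., \cite{BBKO11}]
\label{fa:bell}
In a finitely branching reachability game, the value of a state outside $T$ is
the maximum, minimum, or average of the values of its successors, according to
its type. Moreover, $\Val(s)$ is the supremum over $t$ of the values of
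reaching $T$ from $s$ within $t$ steps. These are obtained by backward
induction, and are attained by pure strategies.
\end{fact}

\begin{fact}[Kleene; see \cite{Rog67,Sac90}]
\label{fa:trees}
There is a uniformly computable sequence of trees $(\T_e)_{e\in\N}$ such that:
(a) the set of all $e$ for which $\T_e$ has an infinite path is
$\Sigma^1_1$-complete;
(b) some $\T_e$ has an infinite path, but no hyperarithmetical one;
(c) for each hyperarithmetical $H$, some $\T_e$ has infinite paths, all of
which compute $H$.
\end{fact}

\begin{fact}[Minsky~\cite{Min67}]
\label{fa:minsky}
For every computable $\varphi:\N^2\to\N\cup\{\bot\}$ there is a deterministic
two-counter program which halts on every input $(0,z)$, $z\geq1$, as follows.
If $\varphi(v_2(z),v_3(z))=\bot$, it rejects. Otherwise it ends with counters
$(0,z')$, where $z'\geq1$, $v_2(z')=\varphi(v_2(z),v_3(z))$, and $v_3(z')=0$.
\end{fact}

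This is the usual simulation of registers by exponents of primes. The simulated
program first clears its work registers. Prime factors of $z$ which represent
no register do not affect the simulation.

\begin{fact}[B\"uchi~\cite{Buc62}, McNaughton~\cite{McN66}]
\label{fa:mso}
If $P_1,\dots,P_r\subseteq\N$ are arithmetical, then so is every subset of $\N$
definable in monadic second-order logic over $(\N,<,P_1,\dots,P_r)$.
\end{fact}

Indeed, the formula translates to a deterministic Muller automaton, and
acceptance by such an automaton is an arithmetical property of the input word.

We also need a standard observation. In a solvency game, call an action $a$
\emph{tight} in a non-ruined position $z$ if $\Val(z,a)=\Val(z)$. Call a
position \emph{bad} if no strategy is optimal in it. Call $a$ \emph{usable} in
$z$ if it is tight in $z$ and has no bad outcome there.

\begin{lemma}
\label{lem:usable}
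After a history of positive probability, an optimal strategy gives positive
probability only to usable actions.
\end{lemma}

\begin{proof}
After every history of positive probability, the conditional probability of
ruin equals the value of the last state. It cannot be larger. If it were
smaller, a better continuation would raise the overall probability above the
value of the initial position. Now suppose that $a$ is chosen with positive
probability after such a history, ending in $z$. Then the continuation from
each outcome of $a$ is optimal. Also, $\Val(z)$ is an average of the numbers
$\Val(z,a')\leq\Val(z)$ in which $a'=a$ has positive weight. So $a$ is tight.
\end{proof}

The next example adapts~\cite[Example~2]{Bro11} to two accounts.

\begin{example}
\label{ex:wait}
Let $\xi$ be $+1$ with probability $2/3$ and $-1$ with probability $1/3$.
Take two actions, $a=(\xi,0)$ and $b=(1,\xi)$. The expectation of
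$(1-2^{-x})(1-2^{-y})$ is preserved by $a$ and strictly increased by $b$, so
this function is a lower bound on the probability of avoiding ruin. Max
approaches the bound by playing $a$ until $x$ is large, and $b$ from then on.
Hence $\Val(x,y)=1-(1-2^{-x})(1-2^{-y})$, and $b$ is never tight. Playing only
$a$ yields ruin with probability $2^{-x}<\Val(x,y)$. So every non-ruined
position is bad.
\end{example}

Here Max can wait as long as he likes at no cost, but he must not wait forever.
We will use such waiting to make him choose an arbitrary natural number.

\section{Machines with Guesses}
\label{sec:mach}

\begin{definition}
A \emph{machine} has a finite set $Q$ of control states, including two distinct
states $g$ and $g'$. Each $q\neq g$ has a finite set of \emph{rules}. A rule is
a set of \emph{demands}, each of the form $\zero_1$, $\zero_2$, or
$\go(q',i,j)$ with $q'\in Q$ and $i,j\in\{-1,0,1\}$. The only rule in which $g$
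may occur is $\{\zero_1,\go(g,1,0)\}$.
\end{definition}

A \emph{configuration} is a triple $(q,c_1,c_2)\in Q\times\N^2$. A rule of $q$
is \emph{enabled} in it if $c_l=0$ for each of its demands $\zero_l$, and
$c_1+i\geq0$ and $c_2+j\geq0$ for each of its demands $\go(q',i,j)$. The
\emph{children} under this rule are all the configurations $(q',c_1+i,c_2+j)$
given by its $\go$ demands. In $(g,c_1,c_2)$, one instead \emph{guesses} an
integer $c\geq1$, and the only child is $(g',c,c_2)$.

A \emph{computation} from a configuration is a finite or infinite tree labelled
by configurations, with the given one at the root. Every node is assigned an
enabled rule or, in state $g$, a guess, and it has exactly the corresponding
children. There is no condition on infinite branches.

Thus the empty rule accepts, a state without rules rejects, and a rule with
several $\go$ demands starts several branches, none of which may reject.
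Deterministic two-counter programs are a special case. For example, a
conditional decrement of $c_1$ is the pair of rules $\{\zero_1,\go(q',0,0)\}$
and $\{\go(q'',-1,0)\}$.

\begin{proposition}
\label{prop:mach}
For every uniformly computable sequence of trees $(\T_e)$ there are a machine
and a computable sequence of configurations $\gamma_e$, with control state
different from $g$, such that every computation from $\gamma_e$ computes an
infinite path through $\T_e$, and every infinite path through $\T_e$ computes a
computation from $\gamma_e$.
\end{proposition}

\begin{proof}
Fix a computable bijection $\code:\N\times\N^*\to\N$. The machine works in
rounds. A round starts in a configuration $(q_0,0,z)$, where $z\geq1$,
$v_3(z)=0$, and $v_2(z)=\code(e,w)$ for some $w\in\T_e$. The first round starts
in $\gamma_e\coloneqq(q_0,0,2^{\code(e,w)})$ with $w$ empty. A round has three
steps.
\begin{enumerate}
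\item Enter $g$ and guess $c$. The counters are now $(c,z)$.
\item Start three branches. The first decrements both counters together, and
accepts if $c>z$. The second empties the second counter, uses it for repeated
halving, and accepts if $c$ is a power of $2$. Both are deterministic, and
reject if their test fails. The third branch goes on to step~3.
\item Transfer the first counter to the second, obtaining $(0,c+z)$. Run the
program of Fact~\ref{fa:minsky} for the function $\varphi$ which maps
$(\code(e,w),b)$ to $\code(e,wb)$ if $wb\in\T_e$, and to $\bot$ otherwise.
Unless it rejects, return to $q_0$.
\end{enumerate}

No branch of a computation rejects. So in each round $c=2^k>z$ for some $k$,
and therefore $v_2(c+z)=v_2(z)$. The round thus replaces $w$ by $wb\in\T_e$,
where $b=v_3(c+z)$, and another round follows. The successive numbers $b$ form
an infinite path through $\T_e$.

Conversely, let $b$ be the next entry of a given path. The number
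$(2\cdot3^b-1)z$ is prime to $3$, and $2$ is a primitive root modulo $3^{b+1}$.
So we can find $k$ with $2^k>z$ and
$2^k\equiv(2\cdot3^b-1)z\pmod{3^{b+1}}$. Then $v_3(2^k+z)=b$. Guessing $c=2^k$
in this way in each round gives a computation.
\end{proof}

\section{Games with Two Accounts}
\label{sec:two}

Fix a machine. We construct a game whose optimal strategies correspond to its
computations. No action can be forbidden in any position, so we fix the value
function in advance, and design each action to be tight only where we want it
to be played. The proof has three steps. First, we build actions whose
tightness tests the residues of the balances, or tests whether a balance is
small. Second, we verify that the intended function is the value. Third, we
deal with the random walks needed for waiting. They are tight whenever the
balance is large enough, so Max could use them to alter the counters. We
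prevent this by storing the counters as even numbers, and showing that such a
walk risks a bad position.

We begin by extending the machine. Add a new state $\kappa$ with the three
rules
\[
\{\go(\kappa,-1,0)\},\qquad\{\go(\kappa,0,-1)\},\qquad\{\zero_1,\zero_2\}.
\]
Add the demand $\go(\kappa,0,0)$ to every original rule, and give $g$ the rule
$\{\go(g',0,0),\go(\kappa,0,0)\}$. ``Computation'' will still refer to the
original machine. Identify the control states, including $\kappa$, with
$1,\dots,M-1$. This defines $M$, and all congruences below are modulo $M$.

Let $\lambda\coloneqq1/4$, and define $\rho$ on all of $\Z$ by the formula in
Theorem~\ref{thm:two}. Then $\rho(0)=1$, and $\rho$ is strictly decreasing,
because $\rho(x+1)\leq\lambda^{x+1}<\lambda^x/2\leq\rho(x)$. Put
\[
f(x)\coloneqq\max\{0,1-\rho(x)\},\qquad F(x,y)\coloneqq f(x)f(y).
\]
The function $f$ vanishes for $x\leq0$, increases strictly for $x\geq0$, and
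tends to $1$.

\subsection{The Actions}

A \emph{bet} is a finitely supported rational distribution on $\Z$. Besides the
constant bets $\mathbf{0}$ and $\mathbf{M}$, we use three kinds. In each case
$\xi$ denotes the gain.

\begin{itemize}
\item The bet $\walk$ gives $-2M$, $-M$, $M$ with probabilities $q$, $q$,
$1-2q$, where $q$ is chosen so that $\E\lambda^\xi=1$. This expectation is
affine in $q$, below $1$ for $q=0$, and above $1$ for $q=1/2$. So $q$ is
rational and $0<q<1/2$.

\item For $j\geq1$, the bet $\exit_j$ gives $-j$ or $M-(j\bmod M)$, with
probabilities chosen so that $\E\rho(j+\xi)=\rho(j)$. Both are positive, since
$\rho$ is strictly decreasing.

\item For $0<k<M$ and $d\in\Z$ with $k+d\not\equiv0$, the bet $\move_{k,d}$
gives $d$ with probability $p\coloneqq\lambda^{|d|+1}$. Put
$w\coloneqq p\lambda^d$, and note that $p,w\leq1/4$. The other gains are $-k$
and $M-k$. Their probabilities $p',p''$ are determined by
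\[
p'+p''=1-p,\qquad p'\lambda^{-k}+p''\lambda^{M-k}=(1-w)/2 .
\]
They are positive, because
$(1-p)\lambda^{M-k}\leq1/4<(1-w)/2<3\leq(1-p)\lambda^{-k}$.
\end{itemize}

\begin{lemma}
\label{lem:bets}
Each bet in the following table satisfies $\E f(x+\xi)\geq f(x)$ for all
$x\geq1$. Equality holds exactly under the stated condition, in which case we
call the bet \emph{fair} at $x$.
\[
\begin{array}{l|l}
\mathbf{0}&\text{always}\\
\mathbf{M}&\text{never}\\
\walk&x\geq2M\\
\exit_M&x\geq M\\
\exit_j,\ j\not\equiv0&x\equiv j\text{ and }x\geq j\\
\move_{k,d}&x\equiv k\text{ and }x+d>0
\end{array}
\]
\end{lemma}

\begin{proof}
The constant bets are clear. For the others we show that
$\E\rho(x+\xi)\leq\rho(x)$, and determine when equality holds. This suffices,
since $\E f(x+\xi)\geq1-\E\rho(x+\xi)$, with equality iff $x+\xi\geq0$ for
every possible gain.

The gains of $\walk$ and $\exit_M$ are multiples of $M$, and $\E\lambda^\xi=1$.
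So $\E\rho(x+\xi)=\rho(x)$ for every $x$.

For $\exit_j$ with $j\not\equiv0$, both gains are congruent to $-j$, and
$\E\lambda^\xi=1/2$. So $\E\rho(x+\xi)$ equals $\lambda^x/2=\rho(x)$ if
$x\equiv j$, and equals $\lambda^x/4<\rho(x)$ otherwise.

For $\move_{k,d}$ and $x\equiv k$, the numbers $x-k$ and $x+M-k$ are multiples
of $M$, and $x+d$ is not. Hence
$\E\rho(x+\xi)=\lambda^x\bigl((1-w)/2+w/2\bigr)=\rho(x)$.
If $x\not\equiv k$, the first two numbers are not multiples of $M$, and
\[
\E\rho(x+\xi)\leq\lambda^x\bigl((1-w)/4+w\bigr)\leq\tfrac{7}{16}\lambda^x<\rho(x).
\qedhere
\]
\end{proof}

We now combine bets into distributions of pairs $(\xi,\eta)$. By
$(\beta,\beta')$ we denote the product of two bets. By
$\langle\beta;u;\beta',\beta''\rangle$ we denote the following experiment: draw
$\xi$ from $\beta$, and then draw $\eta$ from $\beta'$ if $\xi=u$, and from
$\beta''$ otherwise. In both cases, for $x,y\geq1$,
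\begin{equation}
\label{eq:sub}
\E F(x+\xi,y+\eta)
=\E\bigl[f(x+\xi)\,\E[f(y+\eta)\mid\xi]\bigr]
\geq f(y)\,\E f(x+\xi)\geq F(x,y).
\end{equation}
Call the distribution \emph{fair} at $(x,y)$ if the two ends of (\ref{eq:sub})
are equal. This happens iff the first bet is fair at $x$, and the second bet is
fair at $y$ for each possible $\xi$ with $x+\xi>0$. In particular, if the gain
$u$ is followed by the bet $\mathbf{M}$, then fairness requires $x+u\leq0$.
This is how we test that a balance is small.

Let $^\top$ exchange the two accounts. Lemma~\ref{lem:bets} gives the following
table, in which $0<k<M$, $j\geq1$, $j\not\equiv0$, $k+d\not\equiv0$, and
$d'\equiv0$.
\[
\begin{array}{l|l|l}
\text{name}&\text{distribution}&\text{fair at $(x,y)$ iff}\\ \hline
\act{X}&(\walk,\mathbf{0})&x\geq2M\\
\act{Y}&\act{X}^\top&y\geq2M\\
\act{X}_0&\langle\exit_M;-M;\mathbf{M},\mathbf{0}\rangle&x=M\\
\act{Y}_0&\act{X}_0^\top&y=M\\
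\act{E}_k&(\exit_k,\mathbf{0})&x\equiv k\\
\act{D}_k&(\mathbf{M},\exit_k)&\text{never}\\ \hline
\act{Z}_j&\langle\exit_j;-j;\mathbf{M},\exit_1\rangle&x=j,\ y\equiv1\\
\act{Z}'&\langle\exit_1;-1;\mathbf{M},\mathbf{0}\rangle^\top&y=1\\
\act{J}_{k,d,d'}&\langle\move_{k,d};d;\move_{1,d'},\exit_1\rangle
 &x\equiv k,\ y\equiv1,\ x+d>0,\ y+d'>0
\end{array}
\]

\begin{definition}
The game $\G$ has the following actions:
\begin{itemize}
\item $\act{X},\act{Y},\act{X}_0,\act{Y}_0$, and $\act{E}_k,\act{D}_k$ for
$0<k<M$;
\item $\act{Z}_g$ and $\act{Z}_{M+g}$;
\item a \emph{rule action} for each rule of each state $k$ of the extended
machine. It picks a demand of the rule uniformly at random, and then samples
$\act{Z}_k$ for $\zero_1$, $\act{Z}'$ for $\zero_2$, and
$\act{J}_{k,\,k'-k+2Mi,\,2Mj}$ for $\go(k',i,j)$.
\end{itemize}
\end{definition}

Every action satisfies $\E F(x+\xi,y+\eta)\geq F(x,y)$. A rule action is fair
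iff all its components are. Each rule has a $\go$ or a $\zero_1$ demand, so a
rule action of state $k$ can be fair only if $x\equiv k$ and $y\equiv1$.

\subsection{The Values}

Call a position $(x,y)$ \emph{settled} if it is ruined or $y\equiv0$. We write
$(x_t,y_t)$ for the position after $t$ actions.

\begin{lemma}
\label{lem:val}
In $\G$ we have $\Val(x,y)=1-F(x,y)$ for all positions. There is a pure
computable strategy which is optimal in every settled position.
\end{lemma}

\begin{proof}
Under any strategy, $F(x_t,y_t)$ is a submartingale with values in $[0,1]$
which vanishes after ruin. So ruin is avoided with probability at least
$F(x,y)$.

Consider the Markov chain on the non-negative multiples of $M$ which stops at
$0$, uses $\exit_M$ at $M$, and uses $\walk$ elsewhere. All its bets are fair,
so $f$ is a bounded martingale along it, and converges almost surely. The chain
moves in every step until it stops, and $f$ is strictly increasing. Hence it
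almost surely stops or tends to infinity. From $x$, the latter happens with
probability $f(x)$.

If $x\equiv y\equiv0$, Max runs two independent copies of this chain on the two
accounts, taking their steps alternately. He does so with
$\act{X},\act{X}_0,\act{Y},\act{Y}_0$; here a step affects the other account
only if it causes ruin. He avoids ruin with probability $f(x)f(y)$, so this
strategy is optimal. If $y\equiv0$ and $x\equiv k$ with $0<k<M$, he first plays
the fair action $\act{E}_k$, which leads to the previous case.

Finally, let $y\equiv l$ with $0<l<M$, and fix $N\geq1$. Max plays $\act{E}_k$
if needed to make $x$ a multiple of $M$. He then runs the chain on the first
account until it stops or is at least $N$. The latter has probability at most
$f(x)/f(N)$. In that case he plays $\act{D}_l$, which leads to a settled
position, and continues optimally. As $\exit_l$ is fair at $y$, he avoids ruin
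with total probability at most $f(x)f(y)/f(N)$. Now let $N\to\infty$.
\end{proof}

Consequently, an action is tight exactly where it is fair.

\begin{lemma}
\label{lem:escape}
Under an optimal strategy, almost every run is ruined or satisfies
$y_t\to\infty$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:usable}, $F(x_t,y_t)$ is a bounded martingale. Its limit is
at most the indicator of avoiding ruin. By optimality, both have expectation
$F(x_0,y_0)$. So the limit is $1$ on almost every run avoiding ruin, and this
forces $f(y_t)\to1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

For $0<k<M$ and $n,m\in\N$ write
\[
[k,n,m]\coloneqq(Mn+k,\,Mm+1).
\]
We encode a configuration $(k,c_1,c_2)$ by the position $[k,2c_1,2c_2]$.
According to the table, the tight actions in $[k,n,m]$ are exactly the
following.
\begin{enumerate}
\item[(T1)] $\act{E}_k$. One of its outcomes is $(M(n+1),Mm+1)$.
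\item[(T2)] $\act{X}$ if $n\geq2$, and $\act{Y}$ if $m\geq2$. They change $n$,
respectively $m$, by $-2$, $-1$, or $+1$.
\item[(T3)] $\act{Z}_{Mn+g}$, if $k=g$ and $n\leq1$. Its outcomes are settled.
\item[(T4)] The action of a rule of $k$, provided that $n=0$ if the rule
contains $\zero_1$, that $m=0$ if it contains $\zero_2$, and that $n+2i\geq0$
and $m+2j\geq0$ for each of its demands $\go(k',i,j)$. The unsettled outcomes
are exactly the positions $[k',n+2i,m+2j]$ given by these demands. Their total
probability is at most $1/4$.
\end{enumerate}

We also note the following.
\begin{equation}
\label{eq:stay}
\text{If $n\geq2$ and $\act{X}$ is played repeatedly, then with positive
probability $n$ stays at least $2$ forever.}
\end{equation}
Indeed, $\lambda^{x_t}$ is then a non-negative martingale, so the probability
that $x_t\leq x_0-M$ for some $t$ is at most $\lambda^M<1$.

\begin{lemma}
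\label{lem:bad}
The following positions are bad:
\begin{enumerate}
\item[(a)] $(Mn,Mm+1)$ for all $n\geq1$ and $m\geq0$;
\item[(b)] $[k,n,m]$, if $k\neq g$ and at least one of $n,m$ is odd;
\item[(c)] $[g,n,m]$, if $n\geq2$ and $m$ is odd.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By induction on $m$, for all $n$ at once. Only $\act{X}$, $\act{X}_0$ and
$\act{Y}$ can be tight in these positions. If $\act{Y}$ is tight, then $m\geq2$,
and its outcome with $m-1$ is bad. So by Lemma~\ref{lem:usable} an optimal
strategy would use only $\act{X}$ and $\act{X}_0$, and $y$ would stay constant
until ruin. Ruin is avoided with positive probability, since $F>0$ here. This
contradicts Lemma~\ref{lem:escape}.

It follows that the action in (T1) is never usable.

(b) We show that no action is usable. First let $k=\kappa$, and use induction
on $n+m$. If $\act{X}$ or the action of the first rule of $\kappa$ is tight, it
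has the outcome $[\kappa,n-2,m]$. If $\act{Y}$ or the action of the second rule
is tight, it has the outcome $[\kappa,n,m-2]$. These positions are bad by
induction. The action of the third rule is not tight, as $(n,m)\neq(0,0)$.

For $k\notin\{\kappa,g\}$, the same induction excludes $\act{X}$ and $\act{Y}$.
Every tight rule action has the outcome $[\kappa,n,m]$, which we have just
shown to be bad.

(c) By induction on odd $m$, for all $n\geq2$ at once. The rule action of $g$
has the bad outcome $[\kappa,n,m]$. The action $\act{Y}$ is not tight if $m=1$,
and has the bad outcome $[g,n,m-2]$ otherwise. So an optimal strategy would
play $\act{X}$ for as long as $n\geq2$. By (\ref{eq:stay}), this contradicts
Lemma~\ref{lem:escape}.
\end{proof}

In the next two lemmas, $\gamma$ is a configuration of the original machine
whose control state is not $g$, and $s$ is its encoding.

\begin{lemma}
\label{lem:sound}
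Every strategy $\sigma$ optimal in $s$ computes a computation from $\gamma$.
\end{lemma}

\begin{proof}
We build the computation from the root. With each node we associate a history
which has positive probability under $\sigma$, and which ends in the encoding
of the configuration at that node. The root gets the history $s$.

Suppose that the history of a node ends in $[k,2c_1,2c_2]$ with $k\neq g$.
Find an action which $\sigma$ chooses there with positive probability. It is
usable. It is not $\act{E}_k$, by Lemma~\ref{lem:bad}(a). It is not $\act{X}$
or $\act{Y}$, because the change by $-1$ in (T2) gives a bad outcome, by
Lemma~\ref{lem:bad}(b). So it is a rule action, and by (T4) the corresponding
original rule is enabled in $(k,c_1,c_2)$. Assign this rule to the node. The
encoding of each child is an outcome of the action, and we extend the history
accordingly.

Otherwise the history ends in $[g,2,2c_2]$, since $g$ is only entered with
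$c_1=1$. In the positions $[g,n,2c_2]$ with $n\geq2$, Lemma~\ref{lem:bad}(a)
and (c) exclude $\act{E}_g$ and $\act{Y}$. Only $\act{X}$ and the rule action
of $g$ remain. By (\ref{eq:stay}) and Lemma~\ref{lem:escape}, $\sigma$ cannot
play only $\act{X}$ for as long as $n\geq2$. Thus some extension of the
history has positive probability, ends in a position $[g,n,2c_2]$ with
$n\geq2$, and is followed with positive probability by the rule action of $g$.
We find one by exhaustive search. That action has the outcome
$[\kappa,n,2c_2]$, so $n$ is even by Lemma~\ref{lem:bad}(b). Assign the guess
$n/2$ to the node, and extend the history by the outcome $[g',n,2c_2]$.
\end{proof}

\begin{lemma}
\label{lem:complete}
Every computation from $\gamma$ computes a pure strategy optimal in $s$.
\end{lemma}

\begin{proof}
As soon as the position is settled, Max switches to the strategy of
Lemma~\ref{lem:val}. Until then he follows a branch of the computation,
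starting at its root.

At a node with a control state other than $g$, he plays the action of the
assigned rule. By (T4), the outcome is settled, or encodes a child, or has the
form $[\kappa,2c_1,2c_2]$. In the second case he moves to that child. In the
third case he uses the actions of the first two rules of $\kappa$ to count down
to $[\kappa,0,0]$, and then plays the action of the third rule, whose outcomes
are all settled.

At a node with control state $g$ and guess $c$, the position is $[g,n,2c_2]$
with $n=2$. He plays $\act{X}$ for as long as $2\leq n<2c$. This almost surely
ends. Since $n$ rises only in steps of $1$, it ends with $n\leq1$ or $n=2c$.
If $n\leq1$, he plays the action in (T3). If $n=2c$, he plays the rule action
of $g$, and treats its outcome as above.

All these actions are tight. Each one other than $\act{X}$ leads to a settled
position with probability at least $3/4$. So the first time $\tau$ at which the
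position is settled is almost surely finite, and $\E F(x_\tau,y_\tau)=F(s)$ by
optional stopping. From time $\tau$ on Max plays optimally. Hence he avoids
ruin with probability exactly $F(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Build $\G$ from the machine of Proposition~\ref{prop:mach}, and let $s_e$
encode $\gamma_e$. Property~1 is Lemma~\ref{lem:val}. Property~3 follows from
Proposition~\ref{prop:mach} and Lemmas~\ref{lem:sound} and~\ref{lem:complete}.

For property~2, consider the finitely many functions $z\mapsto\Val(z)$ and
$z\mapsto\Val(z,a)$ on the non-ruined positions $z=(x,y)$. By
Lemma~\ref{lem:val}, each is non-increasing in both coordinates, and tends to
$0$ as $\min\{x,y\}\to\infty$. So each exceeds $\eps/2$ only on finitely many
rows and columns. Along a row or a column it forms a monotone sequence, which
contributes at most one accumulation point.
\end{proof}

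\begin{proof}[Proof of Corollary~\ref{cor:two}]
Apply Theorem~\ref{thm:two} to the trees of Fact~\ref{fa:trees}. Only the upper
bound in (a) remains. In any solvency game, by Fact~\ref{fa:bell}, a strategy
$\sigma$ is optimal in $z$ iff for every $t$ and every rational $\eps>0$ there
is $t'$ such that the probability of ruin within $t'$ steps under $\sigma$
exceeds the $t$-step value of $z$ minus $\eps$. This condition is arithmetical
in $\sigma$, and so is the condition of being a strategy. The existence of such
a $\sigma$ is therefore $\Sigma^1_1$.
\end{proof}

\section{One-Counter Games}
\label{sec:one}

A \emph{One-Counter stochastic game} has a finite set $Q$ of control states,
divided among Max, Min and chance, and a set of rules in
$Q\times\{-1,0,1\}\times Q$. The rules leaving a stochastic control state carry
probabilities. The set of states is $S=Q\times\N$, and a rule $(q,i,q')$ gives
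the transitions from $(q,n)$ to $(q',n+i)$ for all $n>0$. The
\emph{termination} objective is to reach $T=Q\times\{0\}$. Fix such a game
$\G$.

We will approximate $O$ from above, in rounds. Each round which does not reach
$O$ removes a state at every large enough counter value, and this can happen at
most $|Q|$ times.

Let $\G^\circ$ arise from $\G$ by deleting all transitions of the two players
which change the value. By Fact~\ref{fa:bell}, every state keeps a successor,
and the remaining transitions form an arithmetical set. Throughout, $\Val$
means the value in $\G$. In $\G^\circ$ it is a martingale under all strategies.
So the conditional probability of $W$ after any history is at most the value of
its last state. Call a strategy $\sigma$ of Max in $\G^\circ$ \emph{perfect} in
$s$ if $\Prb_s^{\sigma,\pi}[W]=\Val(s)$ for all strategies $\pi$ of Min in
$\G^\circ$. The next reduction is of a familiar kind, cf.~\cite{BBKO11,Bro11}.

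\begin{lemma}
\label{lem:perfect}
A state $s$ is in $O$ iff some strategy is perfect in $s$. Such a strategy,
played from $s$ in $\G^\circ$, never leaves $O$. Every pure arithmetical
strategy in $\G^\circ$ extends to a pure arithmetical strategy in $\G$ which is
optimal wherever the former is perfect.
\end{lemma}

\begin{proof}
Let $\sigma$ be optimal in $s$, and let Min use only value-preserving
transitions. Then $\Val$ is a supermartingale. If $\sigma$ decreased the value
with positive probability, the probability of $W$ would be below $\Val(s)$. So
the play stays in $\G^\circ$, and $\sigma$ gives a perfect strategy.

Conversely, extend a strategy $\sigma$ in $\G^\circ$ as follows. When Min first
takes a transition from some $r$ to $r'$ with $\Val(r')>\Val(r)$, switch to a
pure finite-horizon strategy which wins from $r'$ with probability at least
$\Val(r)$. After its horizon, play in a fixed computable way. Such a strategy
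exists by Fact~\ref{fa:bell}. It is a finite object, and choosing the first
suitable one is an arithmetical operation.

Given a strategy $\pi$ of Min in $\G$, obtain $\pi^\circ$ by moving all
probability from value-increasing transitions to a value-preserving one. Couple
the plays against $\pi$ and $\pi^\circ$ so that they agree until $\pi$ first
increases the value, say in $r$. From that moment Max wins with probability at
least $\Val(r)$ against $\pi$, and at most $\Val(r)$ against $\pi^\circ$. So
the extension is optimal wherever $\sigma$ is perfect.

Finally, let $\sigma$ be perfect in $s$, and let a history $h$ have positive
probability against some $\pi$ in $\G^\circ$. If the continuation of $\sigma$
after $h$ were not perfect, Min could change $\pi$ after $h$ to bring the
conditional probability of $W$ below the value of the last state. By the
martingale property, the overall probability would then be below $\Val(s)$.
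Hence $h$ ends in $O$.
\end{proof}

From now on, successors are taken in $\G^\circ$. Call $X\supseteq T$
\emph{closed} if it contains some successor of each of its Max states, and all
successors of its other states. Let $\Val_X$ be the value in $\G^\circ$
restricted to a closed set $X$. Then $\Val_X\leq\Val$. Enlarging $X$ to another
closed set cannot decrease $\Val_X$, since Max can keep the play in $X$. Call a
closed set $X$ \emph{live} if $\Val_X(s)>0$ for all $s\in X$ with $\Val(s)>0$.
The set $T$ is live, and a union of live sets is live. So every $Z\supseteq T$
has a largest live subset, $L(Z)$. By Lemma~\ref{lem:perfect}, the set $O$ is
closed and $\Val_O=\Val$ on $O$. In particular, $O$ is live.

A \emph{trap} of a closed set $X$ is a set $Y\subseteq X\setminus T$ which
contains some successor of each of its Min states, and all the successors in
$X$ of its other states. Min can keep the play in a trap, so $\Val_X=0$ there.
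Conversely, the states with $\Val_X=0$ form a trap, by Fact~\ref{fa:bell}.
Thus $X$ is live iff $\Val$ vanishes on every trap of $X$.

\begin{lemma}
\label{lem:live}
If $Z\supseteq T$ is arithmetical, then so is $L(Z)$.
\end{lemma}

\begin{proof}
Code a subset of $S$ by $|Q|$ subsets of $\N$. Code the transitions of
$\G^\circ$ by one subset of $\N$ for each rule. We have $s\in L(Z)$ iff there
is a closed $X\subseteq Z$, containing $s$, all of whose traps lie in
$\{r\mid\Val(r)=0\}$. This is a monadic second-order formula over $(\N,<)$ with
arithmetical parameters, and Fact~\ref{fa:mso} applies.
\end{proof}

\begin{lemma}
\label{lem:ray}
Let $X$ be live, and let $D\coloneqq\{s\in X\mid\Val_X(s)<\Val(s)\}$.
If $D\neq\emptyset$, then $D$ meets $Q\times\{n\}$ for all large enough $n$.
\end{lemma}

\begin{proof}
Fix a state of $D$, and let $R$ be the set of states reachable from it by paths
inside $D$. The counter changes by at most $1$ in each step, so it suffices to
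show that $R$ is infinite.

Put $\delta\coloneqq\Val-\Val_X$. The transitions of both players preserve
$\Val$. So, by Fact~\ref{fa:bell}, for $s\in D$ the number $\delta(s)$ is the
minimum, maximum, or average of $\delta$ over the successors of $s$ in $X$,
according as $s$ belongs to Max, belongs to Min, or is stochastic.

Suppose that $R$ is finite, and let $Y$ consist of the states where $\delta$
attains its maximum over $R$. A successor in $X$ of a state of $R$ either lies
in $R$ or has $\delta=0$. The description of $\delta$ therefore shows that $Y$
is a trap of $X$. But $\Val\geq\delta>0$ on $Y$, although $X$ is live. This is
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Put $Z_0\coloneqq S$, and
\[
X_i\coloneqq L(Z_i),\qquad
Z_{i+1}\coloneqq\{s\in X_i\mid\Val_{X_i}(s)=\Val(s)\}.
\]
Each of these sets is arithmetical, by Lemma~\ref{lem:live} and
Fact~\ref{fa:bell}. By induction, each contains $O$, because $O$ is live and
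$\Val_O=\Val$ on $O$. The sets $X_i\setminus Z_{i+1}$ are pairwise disjoint. By
Lemma~\ref{lem:ray}, at most $|Q|$ of them are non-empty. So for some
$i\leq|Q|$, the set $X\coloneqq X_i$ satisfies $\Val_X=\Val$ on $X$.

We finish with the restarting argument of~\cite[Lemma~1]{Bro11}. For each
$s\in X$, choose a horizon $t_s\geq1$ and a pure $t_s$-step strategy within $X$
which reaches $T$ with probability at least $\Val(s)/2$ against every strategy
of Min in $\G^\circ$. Fact~\ref{fa:bell} provides one, and taking the first
suitable one makes the choice arithmetical. Let $\sigma$ play in stages, using
in each stage the strategy chosen for the state in which that stage starts.

Fix an initial state $s\in X$ and a strategy of Min in $\G^\circ$. Let $p_j$ be
the probability of being in $T$ after $j$ stages. By the martingale property,
the runs outside $T$ contribute $\Val(s)-p_j$ to the expected value at that
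time. Hence $p_{j+1}-p_j\geq(\Val(s)-p_j)/2$, and so $p_j\to\Val(s)$. Thus
$\sigma$ is perfect in every state of $X$. Lemma~\ref{lem:perfect} now gives
$X=O$, and extends $\sigma$ to the required strategy in $\G$.
\end{proof}

\end{document}
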